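\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The critical plant growth for nonlinear PI control with an ignored first-order actuator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known robustness theorem for nonlinear PI control with an ignored first-order actuator assumes a sector-bounded plant. We determine how fast the nonlinearity may actually grow. The plant is $\dot y=f(y)+bu$ with $f(0)=0$ and $b\neq0$ of unknown sign, and the actuator has time constant $\epsilon$. For the gain $[\exp(cz^m)-1]\cos z$, $m>1$, the critical growth is $\vartheta^*|y|^{2m}y$, with an explicit $\vartheta^*$ that depends on neither $\epsilon$ nor $b$. A polynomially bounded $f$ with a smaller coefficient at infinity is globally regulated if its slope at the origin is below $1/\epsilon$. At or above the critical growth, if $f'$ is continuous, polynomially bounded and tends to $+\infty$, a set of initial states of positive measure diverges for every $\epsilon>0$. For $m=2$ and integral weight $\lambda$, the plant with $f(y)=\vartheta y^5$ is thus globally regulated if and only if $\vartheta<\lambda c/3$. One doubly exponential gain regulates every polynomial plant with $\epsilon f'(0)<1$.
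\end{abstract}

\section{Introduction}
\label{intro}

When the sign of the control coefficient is unknown, the classical remedy is a gain that oscillates with growing amplitude \cite{Nussbaum}. In the nonlinear PI method of Ortega, Astolfi and Barabanov \cite{OAB}, \cite{AKO}, the argument of this gain contains the squared output as well as its integral:
\begin{align}
u_{nom}&=\kappa(z)y,& \kappa(z)&=\beta(z)\cos z,\label{unom}\\
z&=\tfrac12y^2+I,& I(t)&=\lambda\int_0^ty^2(t')\,dt'.\label{z}
\end{align}
Here $\lambda>0$ and $\beta$ is of class $\mathcal K_\infty$.

The proportional term improves robustness. Georgiou and Smith \cite{GS} showed that a fast parasitic lag can destabilize an integrator under Nussbaum control. The nonlinear PI controller withstands such a lag \cite{OAB}, \cite{AKO}, \cite{Ps1}, and Psillakis \cite{Ps1} extended this to sector-bounded plants with a lag at the output. In \cite{Ps2}, the closest work to ours, he placed the lag at the input:
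\begin{equation}\label{plant}
\dot y=f(y)+bu,\qquad \epsilon\dot u=u_{nom}-u,\qquad f(y)=\alpha(y)y,
\end{equation}
with $b\ne0$ and $\epsilon>0$. We call the loop \eqref{unom}--\eqref{plant} \emph{globally regulated} if, for every $y(0)$ and $u(0)$, the solution exists and is bounded on $[0,\infty)$ and $y,u,u_{nom}$ tend to zero. Theorem 1 of \cite{Ps2} gives global regulation when $\alpha_1\le\alpha(y)\le\alpha_2$, $\epsilon(\lambda+\alpha_2)<1$ and $\beta$ grows fast enough. Its model gain has $\beta(z)=c_1[\exp(cz^2)-1]$.

Without the actuator this gain needs no sector bound, since it dominates every polynomial (Lemma \ref{nominal}). This leads to the question studied here: \emph{how much superlinear growth does the controller still tolerate once the actuator is present?}

One might expect that it tolerates none. The divergence of the closed-loop vector field is $f'(y)-1/\epsilon$, so for $f(y)=y^3$ the loop is negatively damped at large amplitudes, however fast the actuator is. The general theory does not settle the matter. The global redesigns against input dynamics in \cite{KSK}, \cite{PW} concern dynamics of relative degree zero, and Hamzi and Praly \cite{HP} showed that the dissipativity approach cannot handle ignored dynamics of positive relative degree. The high-gain results of \cite{TP}, \cite{PJ} are semiglobal. Global designs for unknown control direction and higher relative degree, such as \cite{Ding}, build the relative degree and the nonlinearities into the controller.

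We show that the answer is a sharp superlinear threshold. For $\beta(z)=c_1[\exp(cz^m)-1]$ with $c_1,c>0$ and $m>1$, the critical growth is $\alpha(y)=\vartheta^*|y|^{2m}$, where
\begin{equation}\label{theta}
\vartheta^*:=\frac{\lambda c\,m^{m+1}}{6\cdot2^m(m-1)^{m-1}}.
\end{equation}
Section \ref{sub} proves global regulation below this threshold for polynomially bounded $f$, with a condition on $\epsilon$ that involves only the slope of $f$ at the origin. Section \ref{super} proves divergence at and above the threshold for every $\epsilon>0$, under conditions on $f'$ that hold for all polynomials of odd degree with positive leading coefficient. For the model gain of \cite{Ps2}, the critical nonlinearity is $(\lambda c/3)y^5$. Since $\vartheta^*$ does not involve $\epsilon$, the tolerance of the nominal loop is not recovered as $\epsilon\to0$. We know of no earlier global robustness result for this controller with a superlinear plant.

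\subsection{Nonlinear PI control: nominal superlinear case}

Throughout, $f$ is locally Lipschitz, $f(0)=0$, and $|\alpha(y)|$ is bounded by a polynomial. The function $\beta\in\mathcal K_\infty$ is continuously differentiable and, for some $c>0$ and $m>1$,
\begin{equation}\label{growth}
\beta(z)\exp(-cz^m)\ \text{ is nondecreasing for all large }z.
\end{equation}

\begin{lemma}\label{nominal}
For the plant $\dot y=f(y)+bu_{nom}$ with controller \eqref{unom}, \eqref{z}, every solution is bounded and $y,u_{nom}$ tend to zero.
\end{lemma}

\begin{proof}
We use the barrier argument of \cite[Section 1.1]{Ps1}. We have $\dot z=[\alpha(y)+\lambda+b\kappa(z)]y^2$ and $y^2\le2z$. By \eqref{growth}, the bracket is negative near every sufficiently large $z$ with $b\cos z=-|b|$. Hence $z$ is bounded. Then $y\in\mathcal L_2\cap\mathcal L_\infty$ and $\dot y\in\mathcal L_\infty$, and Barbalat's lemma applies.
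\end{proof}

\section{Nonlinear PI control: subcritical growth case}
\label{sub}

\begin{theorem}\label{thm1}
Consider the loop \eqref{unom}--\eqref{plant} with $f$ and $\beta$ as in Section 1.1. If
\begin{description}
\item[(i)] $\displaystyle\epsilon\limsup_{y\to0}\alpha(y)<1$,
\item[(ii)] $\displaystyle\limsup_{|y|\to\infty}\alpha(y)/|y|^{2m}<\vartheta^*$,
\end{description}
then the loop is globally regulated.
\end{theorem}

\begin{remark}
No upper bound on $\alpha$ is prescribed at intermediate amplitudes. As in \cite{Ps2}, the proof adds $\int\kappa$ to a storage function and compares successive lobes of $\kappa$. The new ingredients are a cubic correction whose weight changes from lobe to lobe, and the use of $I$ in place of time.
\end{remark}

We first fix notation for both main proofs. Put
\[
a:=1/\epsilon,\quad v:=bu,\quad B:=a|b|\beta,\quad k:=-ab\kappa,\quad W(z):=\int_0^zk(x)\,dx.
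\]
The closed loop is then
\begin{equation}\label{loop}
\dot y=f(y)+v,\qquad\dot v=-av-k(z)y,\qquad\dot I=\lambda y^2.
\end{equation}
Let $z_n:=2\pi n+\sgn(b)\pi/2$ and $\bar z_n:=z_n+\pi$, so that $k(z)=B(z)\sin(z-z_n)$. Thus $W$ has its local minima at the points $z_n$ and its local maxima at the points $\bar z_n$. Write $B_n:=B(z_n)$.

The letter $C$ denotes a positive constant independent of $n$, and $P$ denotes a quantity of the form $Cn^C$. Both may change from line to line. \emph{Every statement involving $n$ is made for sufficiently large $n$.}

The second mean value theorem gives $|W(z)|\le2B(z)$. Consequently
\begin{equation}\label{below}
k(z)\ge-B_n,\qquad W(z)\ge-2B_n\qquad(0\le z\le\bar z_n).
\end{equation}
For any fixed $\delta\in(0,1]$ and any given $P$, we also have
\begin{equation}\label{steep}
B(z)>PB(z-\delta),\qquad W(z)>PB(z-\delta)\qquad(z_n+\delta\le z\le\bar z_n).
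\end{equation}
Both follow from \eqref{growth}, the second because $W(z)\ge(1-\cos\frac\delta2)B(z-\frac\delta2)-2B_n$.

The constant $\vartheta^*$ enters through the function
\begin{equation}\label{Q}
Q(\rho):=\frac{\lambda cm}{12\vartheta^*[2(1-\rho)]^{m-1}}=\frac{(m-1)^{m-1}}{m^m(1-\rho)^{m-1}},\qquad0\le\rho<1.
\end{equation}
It is positive, increasing and convex, with $Q(1/m)=1/m$ and $Q'(1/m)=1$. Its graph is therefore tangent to the diagonal, and $Q(\rho)\ge\rho$.

\begin{proof}[Proof of Theorem \ref{thm1}]
By (i) there are $\eta\in(0,\lambda/2)$ and $d\in(0,1/2)$ such that $G(y):=\alpha(y)-a+\lambda+\eta$ satisfies
\begin{equation}\label{Gsmall}
G(y)\le\lambda-2\eta\qquad(0<y^2\le2d).
\end{equation}
Choose $\vartheta\in(0,\vartheta^*)$ larger than the upper limit in (ii). Then choose $\delta>0$ with
\begin{equation}\label{delta}
2\delta\le\eta d/\lambda,\qquad1-2\delta/\pi>\vartheta/\vartheta^*.
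\end{equation}
In particular $\delta<1/8$. Finally, choose $R>0$ with
\begin{equation}\label{Glarge}
G(y)\le\vartheta|y|^{2m}+Ry^2\qquad(y^2\ge2\delta).
\end{equation}

For a constant $r\ge0$, define
\[
\sigma_r:=v+(a-\eta)y+ry^3,\qquad S_r:=\tfrac12\sigma_r^2+W(z).
\]
From \eqref{loop},
\[
\dot z=y\sigma_r+(G-ry^2)y^2,\qquad\dot\sigma_r=(3ry^2-\eta)\sigma_r-k(z)y+g_ry,
\]
where $g_r:=a\alpha+(3ry^2-\eta)(G-\lambda-ry^2)$. The terms $k(z)y\sigma_r$ cancel in $\dot S_r$, and completing a square gives
\begin{equation}\label{dotS}
\dot S_r\le\Big[3r\sigma_r^2+k(z)(G-ry^2)+\frac{g_r^2}{4\eta}\Big]y^2.
\end{equation}

\emph{Step 1: a trapping region.} Let $\zeta:=z_n+1$. We claim that $z$ is bounded if at some time
\begin{equation}\label{trap}
I=\zeta,\qquad z<\bar z_n,\qquad S_0<W(\zeta+2\delta).
\end{equation}
From that time on, set $Z:=\zeta+2\delta+(1-\eta/\lambda)(I-\zeta)$. Initially $z<Z$, because $W$ increases on $[z_n,\bar z_n]$. As long as $z\le Z$ we have $I\le Z$, so $I-\zeta\le d$ by \eqref{delta}. It follows that
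\[
\zeta\le z\le Z\le\zeta+d<z_n+\pi/2,\qquad y^2\le2(Z-I)\le2d.
\]
Since $k$ is positive and increasing on $(z_n,z_n+\pi/2]$, \eqref{Gsmall} and \eqref{dotS} yield
\[
\frac{d}{dt}[W(Z)-S_0]\ge[(\lambda-\eta)k(Z)-(\lambda-2\eta)k(z)-C]y^2\ge[\eta k(\zeta)-C]y^2\ge0.
\]
Thus $W(z)\le S_0<W(Z)$ persists. So $z$ never reaches $Z$, and the claim follows.

\emph{Step 2: an estimate on one lobe.} Suppose that $z$ is unbounded on the maximal interval of existence. Then $S_0\ge W(z)$ is unbounded above. Let $t_n$ and $t_n'$ be the first times at which $S_0$ equals $B_n$ and $B(\bar z_n-\delta)$, respectively. Then $t_n<t_n'<t_{n+1}$, and \eqref{steep} shows that
\begin{equation}\label{confine}
z<z_n+\delta\ \text{ on }[0,t_n],\qquad z<\bar z_n\ \text{ on }[0,t_n'].
\end{equation}
Define
\[
I_n:=I(t_n),\qquad r_n:=\vartheta[2(\bar z_n-I_n)]^{m-1}+R,\qquad\mu_n:=6r_n/\lambda,
\]
and consider $V:=S_{r_n}+3B_n$ on $[t_n,t_n']$. By \eqref{below}, $V\ge\frac12\sigma_{r_n}^2+B_n$. Since $|\sigma_{r_n}-\sigma_0|\le P\le\sqrt{B_n}$, each of $V$ and $S_0+3B_n$ is at most twice the other.

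On this interval $y^2\le2(\bar z_n-I_n)$. If $y^2\ge2\delta$, then $-P\le G-r_ny^2\le0$ by \eqref{Glarge}, so $k(z)(G-r_ny^2)\le PB_n$ by \eqref{below}. If $y^2<2\delta$, then $|k(z)|\le B(I+\delta)$. In both cases \eqref{dotS} gives
\[
\dot V\le\big[\mu_nV+P\max\{B_n,B(I+\delta)\}\big]\dot I.
\]
The maximum is nondecreasing in time, $I\le\bar z_n$, and $V(t_n)\le8B_n$. Gronwall's inequality therefore yields
\begin{equation}\label{gronwall}
S_0\le P\max\{B_n,B(I+\delta)\}\,e^{\mu_n(I-I_n)}\qquad\text{on }[t_n,t_n'].
\end{equation}

\emph{Step 3: the integral term catches up.} We claim that $\bar z_n-I_n\le10$ for infinitely many $n$. Otherwise, for all large $n$,
\[
I(t_n')\le I_{n+1}<z_n+3\pi-10<z_n-\delta.
\]
Evaluating \eqref{gronwall} at $t_n'$ and using \eqref{growth}, we then get
\[
\mu_n(I_{n+1}-I_n)\ge\log\frac{B(\bar z_n-\delta)}{B_n}-C\log n\ge(\pi-2\delta)cm\bar z_n^{\,m-1}.
\]
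Let $\rho_n:=I_n/\bar z_n\in[0,1)$ and $q_n:=\min\{Q(\rho_n),1\}$. By \eqref{Q},
\[
\frac{I_{n+1}-I_n}{2\pi}\ge\frac{1-2\delta/\pi}{(\vartheta/\vartheta^*)/Q(\rho_n)+o(1)}\ge\frac{1-2\delta/\pi}{\vartheta/\vartheta^*+o(1)}\,q_n.
\]
Since $q_n\ge\rho_n$ and $q_n\ge Q(0)>0$, \eqref{delta} shows that the right side is at least $\rho_n+\chi$ for a constant $\chi>0$. Hence
\[
\rho_{n+1}-\rho_n=\frac{I_{n+1}-I_n-2\pi\rho_n}{\bar z_{n+1}}\ge\frac{2\pi\chi}{\bar z_{n+1}}.
\]
These increments have infinite sum, which contradicts $\rho_n<1$.

\emph{Step 4: conclusion.} Take a large $n$ with $\bar z_n-I_n\le10$. The exponential in \eqref{gronwall} is then bounded independently of $n$, so
\[
S_0\le P\max\{B_n,B(I+\delta)\}\qquad\text{on }[t_n,t_n'].
\]
At $t_n'$, this and \eqref{steep} force $I(t_n')>z_n+1$. Since $I_n<z_n+\delta$, there is a time in $[t_n,t_n']$ at which $I=\zeta=z_n+1$. At that time $z<\bar z_n$ by \eqref{confine}, and $S_0\le PB(\zeta+\delta)<W(\zeta+2\delta)$ by \eqref{steep}. So \eqref{trap} holds and $z$ is bounded, contrary to the assumption of Step 2.

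Thus $z$ is bounded. So are $y$, $I$, $u_{nom}$ and, by \eqref{plant}, $u$. The solution is therefore global, with $y\in\mathcal L_2$ and $\dot y\in\mathcal L_\infty$. Barbalat's lemma gives $y\to0$, and then $u_{nom}\to0$ and $u\to0$.
\end{proof}

A faster gain removes the need to know the degree of the nonlinearity.

\begin{corollary}\label{universal}
Let $\kappa(z)=[\exp(e^z)-e]\cos z$ and fix any $\lambda>0$. The loop is globally regulated for every $b\ne0$, every polynomial $f$ with $f(0)=0$, and every $\epsilon>0$ with $\epsilon f'(0)<1$.
\end{corollary}

\begin{proof}
This gain satisfies \eqref{growth} for all $c>0$ and $m>1$. Apply Theorem \ref{thm1} with $2m\ge\deg f$.
\end{proof}

\section{Nonlinear PI control: critical and supercritical growth case}
\label{super}

We now show that the constant in Theorem \ref{thm1} is exact and that its inequality (ii) must be strict. We use the sets of initial states
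\[
A_j:=\{(y_0,u_0):\ y_0>0,\ \ z_j+1\le y_0^2/2\le z_j+2,\ \ |u_0|\le1\}.
\]

\begin{theorem}\label{thm2}
Consider the loop \eqref{unom}--\eqref{plant} with $\beta(z)=c_1[\exp(cz^m)-1]$, where $c_1,c>0$ and $m>1$, and with any $\epsilon>0$ and $b\ne0$. Suppose that
\begin{description}
\item[(i)] $f'$ is continuous and polynomially bounded, and $f'(y)\to+\infty$ as $|y|\to\infty$,
\item[(ii)] $\alpha(y)\ge\vartheta^*|y|^{2m}-C|y|^{2m-1}$ for some $C$ and all large $|y|$.
\end{description}
Then the fraction of the area of $A_j$ for which $y$ is unbounded tends to one as $j\to\infty$. If also $\liminf_{|y|\to\infty}\alpha(y)/|y|^p>0$ for some $p>2m$, the same is true of the fraction with a finite escape time.
\end{theorem}

\begin{remark}
The proof treats $y$ as a fast particle in the potential $W(I+y^2/2)$. It gains energy from $f$, while the growth of $I$ moves the walls inward. A particle that lingers at a maximum of $W$ loses time in this race, so we discard a small set of initial states. This device is familiar from averaging through a separatrix \cite{AKN}. All the estimates needed are proved below.
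\end{remark}

Let $s:=\dot y+\lambda y=v+f(y)+\lambda y$ and $E:=\frac12s^2+W(z)$. With $\nu:=f'(y)+\lambda-a$ and $h:=af(y)-\lambda\nu y$, system \eqref{loop} gives
\begin{equation}\label{sE}
\dot y=s-\lambda y,\quad\dot z=ys,\quad\dot s=\nu s-k(z)y+h,\quad\dot E=\nu s^2+hs.
\end{equation}
Define
\[
M_n:=W(\bar z_n),\quad K_n:=B(\bar z_n)/10,\quad L_n:=cmz_n^{m-1},\quad N_n:=\exp(cz_n^m),
\]
and $U_n:=\{z:|z-\bar z_n|<1/L_n\}$. We drop the index from $K,L,N$ when $n$ is fixed. In this section, neither the constants nor the required size of $n$ depend on the solution.

\begin{lemma}\label{shape}
The function $W$ has the following properties.
\begin{description}
\item[(a)] $\max_{[0,z_n]}W=M_{n-1}\ge B(z_n-5)$ and $W(z_n+1)>3M_{n-1}$.
\item[(b)] $W\le-B_n/(200L^2)$ on $[z_n-1/L,z_n]$.
\item[(c)] $-k(z)(z-\bar z_n)\ge K(z-\bar z_n)^2$ on $U_n$, and $K\ge L^2M_n/40$. Moreover, $W\le0.99M_n$ on $[0,z_{n+1}]\setminus U_n$.
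\item[(d)] $\min\{W,M_n-W\}\le2k$ on $[z_n,\bar z_n]$, and $W\le k$ on $[z_n,z_n+1]$.
\end{description}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{steep} and $|W|\le2B$. For the rest, note that $L/2\le B'/B\le2L$ when $|z-z_n|\le20$.

The integral of $-k$ over $[z_n-2/L,z_n-1/L]$ is at least $e^{-4}B_n/(2L^2)$, whereas $M_{n-1}\le2e^{-\pi L/2}B_n$. This proves (b).

In particular $W(z_n)<0$. For $z=\bar z_n-x$ with $0\le x\le\pi$, we obtain
\begin{equation}\label{Wup}
W(z)\le B(z)\int_0^\infty e^{-Lx'/2}(\sin x+x')\,dx'=B(z)\Big(\frac{2\sin x}{L}+\frac4{L^2}\Big).
\end{equation}
Taking $x=0$ gives $K\ge L^2M_n/40$. The first inequality of (c) holds because $B\ge e^{-2}B(\bar z_n)$ on $U_n$. Integrating it gives $M_n-W(\bar z_n\pm1/L)\ge K/(2L^2)\ge M_n/80$. Together with (a), this completes (c).

For (d), if $x\le1/L$, then $M_n-W\le5Kx^2\le Kx\le k$. If $1/L\le x\le\pi/2$, then \eqref{Wup} gives $W\le10k/L\le k$. On $[z_n,z_n+\pi/2]$ the function $k$ increases, so $W\le(z-z_n)k$.
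\end{proof}

Note that $B_n$, $M_{n-1}$, $M_n$ and $K$ are all of size $N^{1+o(1)}$, while $P=N^{o(1)}$. The states at which a solution can linger form the set
\[
\mathcal H_n:=\{(y,v,I):\ |y|\ge1,\ \ 0\le I\le z_n,\ \ s^2+K(z-\bar z_n)^2<1\}.
\]
Call a point of $A_j$ \emph{good} if, for every $n\ge j$, its solution spends a total time of at most $N_n^{-2/5}$ in $\mathcal H_n$ before $t=n$.

\begin{lemma}\label{good}
The fraction of good points in $A_j$ tends to one as $j\to\infty$.
\end{lemma}

\begin{proof}
Consider the map $(t,y_0,v_0)\mapsto(y(t),v(t),I(t))$, where $y_0\ne0$ and $t>0$ lies in the interval of existence. It is injective, by uniqueness of solutions and because $I(t)>0=I(0)$. By Liouville's formula, its Jacobian has modulus
\begin{equation}\label{jac}
\lambda y_0^2\exp\int_0^t[f'(y(t'))-a]\,dt'.
\end{equation}
On $A_j$ this is at least $\lambda e^{-Ct}$.

For fixed $I$ and fixed sign of $y$, we have $dy\,dv=dz\,ds/|y|$. So $\mathcal H_n$ has volume at most $2\pi z_n/\sqrt K$. Let $\tau_n$ be the time spent in $\mathcal H_n$ before $t=n$. Changing variables and using $m>1$, we get
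\[
\int_{A_j}\tau_n\,dy_0\,du_0\le Ce^{Cn}z_n/\sqrt{K_n}=N_n^{-1/2+o(1)}.
\]
By Markov's inequality, the points that are not good have area at most $\sum_{n\ge j}N_n^{-1/10+o(1)}=o(j^{-1/2})$. The area of $A_j$ is at least $j^{-1/2}/C$.
\end{proof}

A \emph{flight} is a piece of a solution that starts at $y=0$ and ends when $y$ next vanishes. Given $J\in[0,z_n/m]$, put
\[
Y:=\sqrt{2(z_n-J-17)},\qquad\Gamma:=2\min\Big\{\int_0^Y\nu\,dy,\int_{-Y}^0\nu\,dy\Big\}-1.
\]
The two integrals equal $[\alpha(\pm Y)+\lambda-a]Y$. Hence, by (ii),
\begin{equation}\label{Gamma}
n/C\le Y^2\le Cn,\qquad2\vartheta^*Y^{2m+1}(1-C/Y)\le\Gamma\le P.
\end{equation}
A flight with initial energy $E_0$ is \emph{regular} if $|E_0-M_n|\ge M_n/200$, and \emph{grazing} otherwise.

\begin{lemma}\label{flight}
Let a flight start with $E_0=w^2/2\in[2M_{n-1},2M_n)$, $w>0$. As long as $J\le I\le J+7$ and the time $\tau$ it has spent in $\mathcal H_n$ is at most $N^{-2/5}$, the increments since its start satisfy
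\begin{equation}\label{ftime}
|\Delta E|\le N^{2/3},\qquad\Delta t\le CY/w+2\tau,
\end{equation}
\begin{equation}\label{fI}
\Delta I\le\begin{cases}\dfrac{2\lambda Y^3}{3w}\Big(1+\dfrac C{Y^2}\Big)&\text{for a regular flight},\\[2mm] CY^3/w+CY^2\tau&\text{for a grazing flight}.\end{cases}
\end{equation}
If these two conditions persist, the flight reaches $|y|=Y$ and is completed. Its final energy $w_+^2/2$, $w_+>0$, satisfies
\begin{equation}\label{fgain}
w_+-w\ge\Gamma,\qquad w_+^2-w^2\ge n^{-2m}\sqrt{B_n}.
\end{equation}
\end{lemma}

\begin{proof}
Replacing $f(y)$ by $-f(-y)$ if necessary, we may assume $y\ge0$. We work on the maximal initial interval on which also $|\Delta E|\le N^{2/3}$ and $\Delta t\le1$, and show that neither limit is reached. On this interval $E<3M_n$, so $z<z_{n+1}+1$ by Lemma \ref{shape}(a). Consequently $y\le2Y$, $|\nu|+|h|\le P$ and $s^2\le N^{1+o(1)}$.

\emph{The inner part, $y\le Y$.} Here $z\le z_n-10$, so $|W|\le2B(z_n-10)\le e^{-2L}E_0$. Write $O(n^{-\infty})$ for terms that decay faster than every power of $n$. Then $s$ and $\dot y$ have the same sign and have modulus $w(1+O(n^{-\infty}))$. Using $y$ as the variable of integration, we find for each crossing of $[0,Y]$ that $\Delta t\le2Y/w$ and
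\begin{equation}\label{inner}
\Delta I=\frac{\lambda Y^3}{3w}(1+O(n^{-\infty})),\qquad\Delta E=w\Big(\int_0^Y\nu\,dy+O(n^{-\infty})\Big).
\end{equation}
The flight consists of an outward crossing, one outer part with $y\ge Y$, and an inward crossing.

\emph{The outer part, $y\ge Y$.} Here $z\in[z_n-17,z_n+8]$. By (i) we have $\nu\ge1$, so
\begin{equation}\label{outer}
\dot E\ge s^2/2-P.
\end{equation}
Call a state \emph{slow} if $|s|\le w/100$. At a slow state $|W-E_0|\le E_0/5000\le M_n/2000$. There are three cases.
\begin{itemize}
\item If $E_0\le0.995M_n$, then $E<M_n$ throughout, so $z<\bar z_n$. At a slow state $W>M_{n-1}$, so $z>z_n$. Also $\min\{W,M_n-W\}\ge E_0/250$.
\item If $E_0\ge1.005M_n$, a slow state has $W>M_n$, so $z\in(z_{n+1},z_{n+1}+1)$.
\item If the flight is grazing, a slow state has $W>0.99M_n$. By Lemma \ref{shape}(c), either $z\in U_n$ or $z\in(z_{n+1},z_{n+1}+1)$.
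\end{itemize}
Call a state \emph{exceptional} if the flight is grazing and $z\in U_n$. By Lemma \ref{shape}(d), all other slow states have $k(z)\ge E_0/500$, and so $\dot s\le-Yw^2/2000$ by \eqref{sE}.

Consider a time interval of the outer part with no exceptional states. On it, $s$ is first above $w/100$, then slow, then below $-w/100$, where some of these phases may be absent. The slow phase lasts at most $40/(Yw)$. In each other phase $z$ is monotone with $|\dot z|\ge Yw/100$. So the interval has length at most $C/(Yw)$. For a regular flight, this covers the entire outer part.

\emph{Visits to $U_n$ in a grazing flight.} There are at most two. If $z$ leaves $U_n$ to the left, then $s<0$ for the rest of the outer part. If it leaves to the right, it has passed $\bar z_n$ with $E\ge M_n$, and it next crosses $[\bar z_n+1,\bar z_n+2]$ with $s>w/100$. During this crossing $\int s^2dt=\int(s/y)\,dz\ge w/(200Y)$. By \eqref{outer}, $E>M_n$ for the rest of the outer part. Then $s$ cannot vanish in $U_n$, and the second visit ends on the left.

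To bound the length of a visit, put
\[
\xi:=z-\bar z_n,\qquad D:=s^2+K\xi^2,\qquad\Psi:=\sqrt K\,s\xi.
\]
Then $|\Psi|\le D/2$. By \eqref{sE} and Lemma \ref{shape}(c),
\[
\dot\Psi=\sqrt K\,[y(s^2-k\xi)+\nu s\xi+h\xi]\ge\sqrt K\,YD-P(1+D).
\]
Hence $\Theta:=\sgn(\Psi)\log(1+|\Psi|)$ satisfies $\dot\Theta\ge Y\sqrt K/3$ when $D\ge1$. When $D<1$, the state lies in $\mathcal H_n$ and $\dot\Theta\ge-\sqrt K$. Also $|\Theta|\le C\log N\le CY^2L$ and $\sqrt K\ge Lw/C$. The total length of the visits is therefore at most
\[
\frac{CY^2L}{Y\sqrt K}+\Big(1+\frac3Y\Big)\tau\le\frac{CY}{w}+2\tau.
\]

\emph{Collecting the estimates.} We have proved the time bound in \eqref{ftime}, which gives $\Delta t\le3N^{-2/5}$. Since $|\dot E|\le N^{1+o(1)}$, we get $|\Delta E|\le N^{3/5+o(1)}$. So neither provisional limit is reached. The state and the elapsed time stay bounded, so the flight is completed if the two conditions persist. Estimate \eqref{fI} follows from \eqref{inner} and $\dot I\le4\lambda Y^2$.

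For a completed flight, \eqref{inner} and \eqref{outer} give
\[
\tfrac12(w_+^2-w^2)\ge2w\Big(\int_0^Y\nu\,dy+O(n^{-\infty})\Big)+\frac12\int_{\{y\ge Y\}}s^2\,dt.
\]
Since $w_+/w=1+O(n^{-\infty})$, the first inequality of \eqref{fgain} follows. Every slow state has $z>z_n$, so the outer part crosses $[z_n-1/L,z_n]$ with $s>0$. There $s\ge\sqrt{B_n}/(10L)$ by Lemma \ref{shape}(b). Thus $\int s^2dt\ge\sqrt{B_n}/(20YL^2)\ge n^{-2m}\sqrt{B_n}$, which proves the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $\gamma:=\min\{1,m-1\}/4$ and $\bar\rho_n:=1/m-z_n^{-\gamma}$. Take $j$ large and a good point of $A_j$. We prove by induction that for every $n\ge j$ there is a time $T_n\le n-1$ at which
\begin{equation}\label{ind}
y=0,\qquad2M_{n-1}\le E<2M_n,\qquad I\le\bar\rho_nz_n.
\end{equation}

At $t=0$ we have $|s|\le Cj^C$, so $3M_{j-1}\le E(0)\le M_j/2$ by Lemma \ref{shape}(a) and \eqref{steep}. With $n=j$, $J=0$ and $w^2/2=E(0)$, the initial state is slow, has $y\ge Y$, and has the energy of a regular flight. The proof of Lemma \ref{flight} applies from this state on. It shows that $y$ vanishes at a time $T_j\le CY/w\le1$, with $I(T_j)\le1$ and $|E(T_j)-E(0)|\le N_j^{2/3}$. This gives \eqref{ind} for $n=j$.

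Assume \eqref{ind} at $T_n$ and set $J:=I(T_n)$. Follow the successive flights until one ends with $E\ge2M_n$, and call that time $T_{n+1}$. Provisionally, stop earlier if $I$ reaches $J+7$ or $t$ reaches $T_n+1$. Since the initial point is good, Lemma \ref{flight} applies to all these flights, and their values of $\tau$ sum to at most $N^{-2/5}$. Their initial speeds $w_1<w_2<\dots$ are below $2\sqrt{M_n}$ and at least $\Gamma$ apart, so there are finitely many.

Let $w_*:=n^{-2m-4}\sqrt{B_n}$. A completed flight has $w_{i+1}\le2w_i$, so the second inequality of \eqref{fgain} gives
\[
1/w_i\le3n^{2m}(w_{i+1}-w_i)/\sqrt{B_n}.
\]
The completed flights with $w_i\le w_*$ thus contribute at most $6n^{-4}$ to $\sum1/w_i$. An uncompleted flight contributes $N^{-1/2+o(1)}$. By the spacing of the speeds, the flights with $w_i>w_*$ contribute at most $1/w_*+\Gamma^{-1}\log(2\sqrt{M_n}/w_*)$. Moreover,
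\[
\log\frac{2\sqrt{M_n}}{w_*}\le\frac12\log\frac{B(\bar z_n)}{B_n}+C\log n\le\frac{\pi L}2(1+Cn^{-2\gamma}).
\]
Therefore
\begin{equation}\label{sum}
\sum_i\frac1{w_i}\le\frac{\pi L}{2\Gamma}(1+Cn^{-2\gamma})+7n^{-4}.
\end{equation}
The speeds of the grazing flights lie within a fixed ratio of each other, so these flights contribute at most $C/\Gamma$ to the sum.

Now add \eqref{ftime} and \eqref{fI} over the flights. Using \eqref{Gamma}, \eqref{sum}, $Y^3/\Gamma\le Cn^{1-m}$ and \eqref{Q}, we obtain
\begin{align}
t-T_n&\le CYL/\Gamma+Cn^{-3}\le C/n,\label{stageT}\\
I-J&\le\frac{\pi\lambda L}{6\vartheta^*Y^{2m-2}}+Cn^{-2\gamma}\le2\pi Q(J/z_n)+Cn^{-2\gamma}.\label{stageI}
\end{align}
Since $Q(J/z_n)\le1/m$, these bounds are strictly less than $1$ and $7$. So the provisional stop does not occur, $T_{n+1}\le n$ exists, and $2M_n\le E(T_{n+1})<2M_{n+1}$ by \eqref{ftime}.

By monotonicity and tangency, $Q(J/z_n)\le Q(\bar\rho_n)\le\bar\rho_n+Cn^{-2\gamma}$. As $z_{n+1}=z_n+2\pi$, \eqref{stageI} gives
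\[
\frac{I(T_{n+1})}{z_{n+1}}\le\bar\rho_n+Cn^{-1-2\gamma}\le\bar\rho_{n+1}.
\]
The last step uses $\bar\rho_{n+1}-\bar\rho_n\ge2\pi\gamma z_{n+1}^{-1-\gamma}$. This completes the induction.

Between $T_n$ and $T_{n+1}$ the output reaches $|y|=Y\ge\sqrt{n/C}$, so $y$ is unbounded. Under the additional hypothesis we have $\Gamma\ge Y^{p+1}/C$. Then \eqref{stageT} gives $T_{n+1}-T_n\le Cn^{m-1-p/2}+Cn^{-3}$, which is summable, so the escape time is finite. Lemma \ref{good} finishes the proof.
\end{proof}

For the model gain of \cite{Ps2}, the two theorems combine into an exact criterion.

\begin{corollary}\label{iff}
Let $\kappa(z)=c_1[\exp(cz^2)-1]\cos z$ with $c_1,c>0$. Let $f$ be a polynomial whose degree is odd or at most five, with $f(0)=0$ and $\epsilon f'(0)<1$. The loop is globally regulated if and only if
\[
\lim_{|y|\to\infty}\frac{f(y)}{y^5}<\frac{\lambda c}3,
\]
where the limit is taken in $[-\infty,+\infty]$. If the limit is $+\infty$, a set of initial states of positive area has finite escape time.
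\end{corollary}

\begin{proof}
For $m=2$, \eqref{theta} gives $\vartheta^*=\lambda c/3$, so Theorem \ref{thm1} proves sufficiency. If the inequality fails, $f$ has odd degree at least five and a positive leading coefficient, and both hypotheses of Theorem \ref{thm2} hold. If the limit is $+\infty$, take $p=6$.
\end{proof}

\begin{remark}
The constant $1$ in condition (i) of Theorem \ref{thm1} cannot be increased. Let $f$ be continuously differentiable with $\epsilon f'(0)>1$. Along a solution with $y_0\ne0$ and $y\to0$, the Jacobian \eqref{jac} has infinite integral over $t\ge0$. Since the map in Lemma \ref{good} is injective, those of these solutions that stay in a given ball start from a set of zero area. Hence almost no initial state is regulated.
\end{remark}

\section{Examples}
\label{examples}

We apply the theorems to the controller of \cite[Section 3.2]{Ps2}, namely $\kappa(z)=[\exp(z^2/10)-1]\cos z$ with $\lambda=0.5$. For it $\vartheta^*=1/60$. The statements below are analytical and do not rely on simulation.

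\subsection{Cubic system}

Let $f(y)=y^3$. A designer who knows $f$ and $b$ could use $u_{nom}=-(y^3+y)/b$, which makes the nominal loop $\dot y=-y$. With the actuator, the loop becomes
\[
\epsilon\ddot y+(1-3\epsilon y^2)\dot y+y=0.
\]
This is a van der Pol equation in reversed time. It has a periodic orbit for every $\epsilon>0$, so global regulation is lost.

The nonlinear PI controller uses neither $f$ nor the sign of $b$. By Corollary \ref{iff} it regulates this plant globally for every $\epsilon>0$. The same holds for $f(y)=\theta_2y^2+\theta_3y^3+\theta_4y^4$ with arbitrary real coefficients.

\subsection{Quintic system}

Let $f(y)=\vartheta y^5$. The nominal loop converges for every $\vartheta$ by Lemma \ref{nominal}. With any $\epsilon>0$, the loop is globally regulated exactly when $\vartheta<1/60$.

For $\vartheta=1$, a faster actuator therefore does not restore global regulation. Retuning $\lambda$ restores it exactly when $\lambda>30$. Thus a large integral weight helps here, although the sufficient condition $\epsilon(\lambda+\alpha_2)<1$ for sector-bounded plants favours a small one. For $f(y)=y^7$ no choice of $\lambda$ prevents finite escape with this gain, whereas the gain of Corollary \ref{universal} gives global regulation.

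\section{Conclusions}

Nonlinear PI control with a rapidly growing gain remains globally robust to an ignored first-order actuator well beyond the sector-bounded class. For the gains $c_1[\exp(cz^m)-1]\cos z$, $m>1$, we found the critical exponent $2m+1$ and the exact critical coefficient \eqref{theta}. Below this growth, the actuator time constant needs to be compared only with the slope of the plant at the origin. The results concern boundedness and convergence for scalar plants. They give no useful bound on the control transient, which can be very large for such gains.

\end{document}
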